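# Conditional Variance Penalties and the Banach–Mazur Barrier to Adversarial Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional variance regularization (CoRe) penalizes a classifier for changing its prediction within groups of related inputs. Heinze-Deml and Meinshausen showed that it protects, to first order, against shifts of small Mahalanobis size. They asked whether penalties of this type defend against adversarial examples. We answer this question, for every norm, among methods that use the model as a black box.

For log-concave inputs, CoRe followed by a majority vote matches the best robust risk in the model class up to a factor $O(D)$. Here $D$ is the Banach–Mazur distance from the norm to Euclidean space. Our main theorem shows that no black-box method does substantially better. Any method that uses $Q$ points loses a factor of order $D/(\log Q)^4$, even for Gaussian inputs. This holds for every training penalty, every adaptive choice of pairs, and every adaptive querying scheme at test time. For $\ell_p$ attacks in dimension $q$ and polynomial $Q$, the optimal factor is therefore $q^{|1/2-1/p|}$ up to logarithms.

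**Keywords:** Conditional variance; Adversarial examples; Distributional robustness; Query complexity; Banach–Mazur distance

## 1 Introduction

A classifier that is accurate on its training distribution can fail when its inputs are shifted. Heinze-Deml and Meinshausen (2017) propose to group observations that share an identifier and to penalize the variance of the prediction within groups. Their CoRe penalty is an average over naturally occurring variation, while the intended guarantee is a worst case over shifts. They connect the two by a first-order expansion in which shifts are measured by a Mahalanobis distance.

They also observe that adversarial logit pairing (Kannan et al., 2018) is a penalty of the same kind. They leave open whether such penalties are an effective defense against adversarial examples. The empirical evidence for $\ell_\infty$ attacks is mixed (Engstrom et al., 2018; Mosbach et al., 2018).

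Two questions are involved. Is the Mahalanobis geometry a convenience or a necessity? And could better pairs, a better penalty, or more work at test time protect against other shapes of shifts? We show that, for black-box methods, the geometry is necessary. What can be achieved is determined, up to logarithms, by how well an ellipsoid approximates the set of shifts.

After an example and a review of related work, §2 defines the setting and §3 the estimator. The theorems are stated in §4 and applied in §5. Proofs are in the appendix. The contributions are:

1. **A lower bound for all black-box defenses.** Theorem 2 bounds the true robust risk of arbitrary adaptive procedures, for every symmetric convex set of shifts.
2. **Optimality of CoRe.** Theorem 1, which combines known smoothing ideas, matches this bound up to logarithms with one round of CoRe training and a vote.
3. **A geometric criterion.** Suppose the model class contains a classifier that is robust to shifts in $\mathcal V$. Up to logarithms, this can be turned into a black-box defense against shifts in $\mathcal U$ exactly when an ellipsoid fits between $\mathcal U$ and $\mathcal V$.

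### 1.1 Motivating example

Let $X\sim N(0,I_q)$, let the label be $g(x)=1\{x_1>0\}$, and allow each coordinate to be shifted by $\epsilon=0.01$. Then $g$ is robust. Let $f$ equal $g$, except that it is flipped on the halfspace $\{\sum_i x_i\ge\epsilon q/2\}$. This set has exponentially small probability, so $f$ and $g$ have the same empirical loss and conditional variance on typical data. Yet adding $\epsilon$ to every coordinate defeats $f$.

Voting over isotropic Gaussian noise does not repair $f$. Leaving the halfspace requires a standard deviation of order $\epsilon\sqrt q$, which drowns $x_1$.

An adaptive defense repairs $f$ easily: it learns from queries that only $x_1$ matters and redraws the other coordinates. Lower bounds for smoothing therefore do not settle the question. Theorem 2 gives instances on which adaptivity does not help.

### 1.2 Related work

Randomized smoothing certifies Euclidean balls by voting over Gaussian noise (Cohen et al., 2019). Jeong and Shin (2020) combine it with a consistency penalty. Lange and Vasilyan (2025) learn robust halfspaces under log-concave inputs. Lange, Marcussen and Vasilyan (2026) use a posterior-smoothing process to learn robust classifiers agnostically. Theorem 1 uses these ideas, and we include it to show that Theorem 2 is sharp.

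The closest lower bounds are those of Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020). They show that smoothing with additive noise loses a factor $q^{1/2-1/p}$ for $p>2$, and Yang et al. trace this loss to cotype. Súkeník et al. (2022) treat Gaussian noise with input-dependent variance. These results concern particular families of defenses. Theorem 2 covers all adaptive black-box defenses and identifies the loss for every norm, including $\ell_p$ with $p<2$.

## 2 Setting

### 2.1 Shifts and robust risk

Let $X\in\mathbb R^q$ and $Y\in\{0,1\}$. In the language of Heinze-Deml and Meinshausen, every coordinate is a style feature and the style is observed directly. This can only help the defender.

Let $\mathcal U\subseteq\mathcal V$ be origin-symmetric convex bodies. We defend against shifts in $\mathcal U$, and compare with the best classifier facing shifts in $\mathcal V$. The main case is $\mathcal U=\mathcal V$. The robust risk of a possibly randomized predictor $h$ is

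$$R_{\mathcal U}(h)=E\Big[\sup_{\delta\in\mathcal U}P\big(h(X+\delta)\ne Y\mid X,Y\big)\Big].$$

The inner probability is over the randomness of $h$, including its training data. We make the usual measurability conventions for suprema.

### 2.2 Black-box defenses

A *black-box defense* is a randomized algorithm with unlimited computing power. It knows $\mathcal U$, $\mathcal V$ and the law of $X$. It accesses a class $\mathcal H$ of binary classifiers only through the operations below.

During *training*, it may repeat the following steps adaptively.

- Draw a labelled example, or request the label of a point of its choice.
- Submit points $x_1,\dots,x_j$ and an arbitrary objective $\Psi(h(x_1),\dots,h(x_j))$. A training oracle returns, as a black box, some minimizer $h\in\mathcal H$.
- Evaluate a returned classifier at any point.

During *prediction*, it receives a test point, evaluates the returned classifiers at further adaptively chosen points, and outputs a label. Its *cost* is the maximal total number of points used in training and in one prediction.

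This model includes pooled data augmentation and CoRe with any grouping. It includes logit pairing and adversarial training with query-based attacks. It also includes boosting, smoothing, input purification, and combinations of these.

### 2.3 The ellipsoidal gap

Define

$$D=D(\mathcal U,\mathcal V)=\min\{t>0:\ \mathcal U\subseteq\mathcal E\subseteq t\mathcal V\text{ for some centred ellipsoid }\mathcal E\}.$$

The minimum is attained by compactness. Fix an optimal ellipsoid

$$\mathcal E=\{\delta:\delta^t\Sigma^{-1}\delta\le1\}.$$

If $\mathcal U=\mathcal V$ is a ball of a norm, then $D$ is the Banach–Mazur distance from that norm to Euclidean space.

## 3 Conditional variance regularization with voting

### 3.1 Groups

Give an observation $X$ the identifier $\mathrm{ID}=X+2G$, where $G\sim N(0,\Sigma)$ is independent. Draw its *partner* $X'$ from the conditional law of $X$ given $\mathrm{ID}$. Then $X$ and $X'$ are conditionally independent and identically distributed. For a binary classifier $h$,

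$$\Pi(h):=P\big(h(X)\ne h(X')\big)=2E\big[\mathrm{Var}(h(X)\mid\mathrm{ID})\big].$$

The same two steps define a random partner of any point $x$. For Gaussian $X$, the partner is an explicit Gaussian vector.

### 3.2 Estimator

Draw $n$ labelled examples and one partner for each. Call the training oracle once to obtain

$$\hat h\in\operatorname*{argmin}_{h\in\mathcal H}\ \frac1n\sum_{i=1}^n\Big(1\{h(X_i)\ne Y_i\}+4\,\big(h(X_i)-h(X_i')\big)^2\Big).$$

The second term is a multiple of the conditional-variance-of-prediction penalty for groups of size two. At a test point, draw $n$ independent partners and output the majority of their labels under $\hat h$. We call this defense *CoRe with voting*. Its cost is $3n$.

## 4 Adversarial robustness of the CoRe estimator

Throughout, $C$ and $c$ denote positive universal constants.

### 4.1 Robustness up to the ellipsoidal gap

**Assumption 1.**

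- (A1) $X$ has a log-concave density.
- (A2) $\mathcal H$ has VC dimension at most $v$, where $v\ge1$.

The conditional law of $Y$ is unrestricted.

**Theorem 1 (Upper bound).** *Under Assumption 1, CoRe with voting satisfies*

$$R_{\mathcal U}\le(9+6D)\inf_{g\in\mathcal H}R_{\mathcal V}(g)+C\sqrt{v/n}.$$

The proof is in §A. For Mahalanobis shifts of any size, the factor is 15 in every dimension.

### 4.2 No black-box defense does better

**Theorem 2 (Lower bound).** *Let $\mathcal U\subseteq\mathcal V$ be origin-symmetric convex bodies, and let $X\sim N(0,\Sigma)$ with $\Sigma$ as in §2.3. Let $Q\ge2$ and suppose $D\ge C(\log Q)^4$. For every black-box defense of cost at most $Q$ there are classifiers $f$ and $g$ with the following properties. Take $Y=g(X)$ and $\mathcal H=\{f,g\}$, and let the training oracle return $f$ in case of a tie. Then:*

1. *$R_{\mathcal V}(g)\le C(\log Q)^4/D$.*
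2. *$P(f(X)\ne g(X))\le1/Q$. Moreover, with probability at least $0.999$, the classifiers $f$ and $g$ agree at every point used in training.*
3. *The defense has $R_{\mathcal U}\ge0.49$.*

The proof is in §B. By the second property, with high probability every objective that the defense writes down takes the same value at $f$ as at the robust classifier $g$. By the third, the defense does essentially no better than a coin toss.

The idea is as follows. The optimal ellipsoid touches $D\mathcal V$ in directions $\theta$ and touches $\mathcal U$ in directions $u$. These two families can be weighted to have equal second moments.

We take $g$ to be a union of many small random cells, cut out by hyperplanes with normals $\theta$. Each cell has its own secret *mark*, a set of tiny probability that can be reached by a short move along directions $u$. The classifier $f$ omits the marked part of each cell.

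To discover the cell around an attacked point, a query must stay close to that point in most directions $\theta$ while moving in many directions $u$. Equality of the second moments prevents this. A clipping step handles queries that move very far in a few directions.

Say that a defense has *factor* $a$ if

$$R_{\mathcal U}\le a\inf_{\mathcal H}R_{\mathcal V}+\tfrac14$$

for all log-concave inputs, all label distributions, all two-element classes and all training oracles. The two theorems give the following.

**Corollary 3.** *Let $Q\ge C$ and $D\ge C(\log Q)^4$. The best factor $a^*$ achievable at cost $Q$ satisfies*

$$\frac{cD}{(\log Q)^4}\le a^*\le9+6D.$$

In particular, as $D\to\infty$, a bounded factor requires cost $\exp(\Omega(D^{1/4}))$.

## 5 Examples

The Banach–Mazur distance from $\ell_p^q$ to $\ell_2^q$ is $q^{|1/2-1/p|}$, and it is attained by the round ball (Tomczak-Jaegermann, 1989). For $\ell_p$ attacks, the hard input distribution is therefore an isotropic Gaussian.

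| Attack set $\mathcal U$ | Benchmark set $\mathcal V$ | $D$ |
|---|---|---|
| Any ellipsoid | The same | $1$ |
| $\ell_\infty$ or $\ell_1$ ball | The same | $\sqrt q$ |
| $\ell_p$ ball of radius $\epsilon$ | $\ell_p$ ball of radius $r\epsilon$, $r\ge1$ | $q^{\lvert1/2-1/p\rvert}/r$ |
| $\ell_1$ ball of radius $\epsilon$ | $\ell_2$ ball of radius $\epsilon$ | $1$ |

The third row expresses the barrier in terms of radii. A polynomial-cost defense can have 49% error under $\ell_\infty$ attacks of radius $\epsilon$, although the class contains a classifier with 1% error at radius $\epsilon\sqrt q/\mathrm{polylog}(q)$.

The last row reconciles Theorem 2 with the success of smoothing against $\ell_1$ attacks. That success is guaranteed when the class contains an $\ell_2$-robust classifier. An $\ell_1$-robust classifier is not enough.

## 6 Further related work

Montasser et al. (2020) reduce robust learning to ordinary learning with few oracle calls, but their reduction processes all perturbations of the training points. Theorem 2 counts the points processed. Bubeck et al. (2019) and Degwekar et al. (2019) prove hardness of robust learning for specially constructed input distributions. Here the inputs are Gaussian, and the difficulty is determined by the shape of the shifts.

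The classifier $f$ can be viewed as a backdoored copy of $g$. Goldwasser et al. (2022) construct undetectable backdoors and study their removal by Gaussian smoothing. Theorem 2 limits all black-box removal methods.

The proof borrows three ingredients. The contact lemma is a two-body version of a theorem of Ader (1938). The cells are a variant of the random DNF of Talagrand (1996), which Belovs and Blais (2016) used against adaptive testers. The marks use the dither modulation of Chen and Wornell (2001).

## 7 Conclusion

Among black-box methods, a conditional variance penalty followed by a vote is an optimal adversarial defense, up to logarithms, for every norm. It is effective when the set of shifts is close to an ellipsoid. For $\ell_\infty$, no choice of penalty, pairs or test-time queries removes the factor $\sqrt q$ at polynomial cost.

The lower bound is a worst case over model classes, and its classifiers have a number of cells quasi-polynomial in $Q$. It does not cover methods that inspect weights, exploit a known architecture, or retrain after seeing the test point. The exponent 4 has not been optimized. Whether the same barrier holds for efficient algorithms with access to the weights remains open.

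## References

- Ader, O. B. (1938). An affine invariant of convex regions. *Duke Math. J.*
- Belovs, A., Blais, E. (2016). A polynomial lower bound for testing monotonicity. *STOC*.
- Blum, A., Dick, T., Manoj, N., Zhang, H. (2020). Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*.
- Bubeck, S., Lee, Y. T., Price, E., Razenshteyn, I. (2019). Adversarial examples from computational constraints. *ICML*.
- Caffarelli, L. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*
- Chen, B., Wornell, G. (2001). Quantization index modulation. *IEEE Trans. Inf. Theory*.
- Cohen, J., Rosenfeld, E., Kolter, Z. (2019). Certified adversarial robustness via randomized smoothing. *ICML*.
- Degwekar, A., Nakkiran, P., Vaikuntanathan, V. (2019). Computational limitations in robust classification and win-win results. *COLT*.
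- Engstrom, L., Ilyas, A., Athalye, A. (2018). Evaluating and understanding the robustness of adversarial logit pairing. arXiv:1807.10272.
- Goldwasser, S., Kim, M., Vaikuntanathan, V., Zamir, O. (2022). Planting undetectable backdoors in machine learning models. *FOCS*.
- Heinze-Deml, C., Meinshausen, N. (2017). Conditional variance penalties and domain shift robustness. arXiv:1710.11469.
- Jeong, J., Shin, J. (2020). Consistency regularization for certified robustness of smoothed classifiers. *NeurIPS*.
- Kannan, H., Kurakin, A., Goodfellow, I. (2018). Adversarial logit pairing. arXiv:1803.06373.
- Kumar, A., Levine, A., Goldstein, T., Feizi, S. (2020). Curse of dimensionality on randomized smoothing for certifiable robustness. *ICML*.
- Lange, J., Marcussen, C., Vasilyan, A. (2026). Geometrically constrained learning I: Agnostically learning adversarially robust classifiers. arXiv:2611.27852.
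- Lange, J., Vasilyan, A. (2025). Robust learning of halfspaces under log-concave marginals. arXiv:2505.13708.
- Montasser, O., Hanneke, S., Srebro, N. (2020). Reducing adversarially robust learning to non-robust PAC learning. *NeurIPS*.
- Mosbach, M., Andriushchenko, M., Trost, T., Hein, M., Klakow, D. (2018). Logit pairing methods can fool gradient-based attacks. arXiv:1810.12042.
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
- Súkeník, P., Kuvshinov, A., Günnemann, S. (2022). Intriguing properties of input-dependent randomized smoothing. *ICML*.
- Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica*.
- Tomczak-Jaegermann, N. (1989). *Banach–Mazur Distances and Finite-Dimensional Operator Ideals*. Longman.
- Yang, G., Duan, T., Hu, J. E., Salman, H., Razenshteyn, I., Li, J. (2020). Randomized smoothing of all shapes and sizes. *ICML*.

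# Appendix

We choose coordinates in which $\Sigma=I$. Then $\mathcal U\subseteq B\subseteq D\mathcal V$, where $B$ is the unit ball of the Euclidean norm $|\cdot|$. We use the standard bound

$$\mathrm{TV}\big(N(\delta,\sigma^2I),N(0,\sigma^2I)\big)\le\frac{|\delta|}{\sigma\sqrt{2\pi}}.\tag{1}$$

## A Proof of Theorem 1

Write $J(h)=P(h(X)\ne Y)+4\Pi(h)$ for the population objective.

**First part: the objective bounds the robust risk.** Let $Th(x)$ be the probability that $h$ equals 1 at a partner of $x$. Then $Th(x)=E\psi(x+2G)$, where $\psi(z)=E[h(X)\mid\mathrm{ID}=z]$ lies in $[0,1]$. By (1),

$$|Th(x+\delta)-Th(x)|\le0.2\qquad\text{for all }\delta\in\mathcal U.$$

Since $h$ is binary, $E|Th(X)-h(X)|=\Pi(h)$. By Markov's inequality, outside an event of probability at most $J(h)$ we have both $h(X)=Y$ and $|Th(X)-h(X)|\le1/4$.

In that case, for every $\delta\in\mathcal U$, each vote at $X+\delta$ is wrong with probability at most $0.45$. By Hoeffding's inequality, the majority vote has robust risk at most $J(h)+e^{-n/200}$.

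**Second part: robust classifiers have a small objective.** We use the following known inequality. Let $Z,Z'$ be independent, with a common density equal to a log-concave function times a Gaussian density of covariance $\sigma^2I$. Then, for Lipschitz $\varphi$,

$$E|\varphi(Z)-\varphi(Z')|\le\sigma\sqrt{\pi/2}\;E|\nabla\varphi(Z)|.\tag{2}$$

The Gaussian case is in Pisier (1986). The general case follows because $Z$ is a $\sigma$-Lipschitz image of a standard Gaussian (Caffarelli, 2000). By (A1), inequality (2) applies to $(X,X')$ given $\mathrm{ID}$, with $\sigma=2$.

Fix $g\in\mathcal H$. Let $A_y=\{x:g=y\text{ on }x+\mathcal V\}$, and let $\Gamma$ be the complement of $A_0\cup A_1$. Both $P(X\in\Gamma)$ and $P(g(X)\ne Y)$ are at most $R_{\mathcal V}(g)$.

If $x\in A_0$ and $x'\in A_1$, considering their midpoint shows that $(x-x')/2\notin\mathcal V$. Hence $|x-x'|>2/D$. Put

$$\varphi(x)=\big(1-\tfrac D2\,\mathrm{dist}(x,A_1)\big)_+ .$$

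Then $\varphi=g$ outside $\Gamma$, and $|\nabla\varphi|\le\frac D2 1_\Gamma$ almost everywhere. By (2),

$$\Pi(g)\le2P(X\in\Gamma)+E|\varphi(X)-\varphi(X')|\le\big(2+\sqrt{\pi/2}\,D\big)R_{\mathcal V}(g).$$

Therefore $J(g)\le(9+6D)R_{\mathcal V}(g)$.

**Third part: sampling.** By Sauer's lemma, the sets $\{(x,x'):h(x)\ne h(x')\}$ have VC dimension $O(v)$. The standard uniform deviation bound for VC classes gives

$$EJ(\hat h)\le\inf_{\mathcal H}J+C\sqrt{v/n}.$$

Combining the three parts, and absorbing $e^{-n/200}$ into the last term, proves the theorem. ∎

## B Proof of Theorem 2

### B.1 Two geometric lemmas

**Lemma 4.** *There are finitely supported random unit vectors $u$ and $\theta$ such that*

$$u\in\mathcal U,\qquad\sup_{z\in\mathcal V}|\theta\cdot z|\le1/D,\qquad E\,uu^t=E\,\theta\theta^t=:M.$$

*If $u'$ is an independent copy of $u$, then $E(u\cdot u')^2\le1/D^2$.*

*Proof.* Let $\|\cdot\|_{\mathcal U}$ and $\|\cdot\|_{\mathcal V}$ be the norms with unit balls $\mathcal U$ and $\mathcal V$. By definition, $D$ is the minimum over Euclidean norms $|\cdot|'$ of

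$$\max_{x\ne0}\frac{|x|'}{\|x\|_{\mathcal U}}\cdot\max_{x\ne0}\frac{\|x\|_{\mathcal V}}{|x|'}.$$

For the optimal norm $|\cdot|$, the two maxima equal $1$ and $D$. Let $U$ and $\Theta$ be the compact sets of unit vectors attaining them. Then $U\subseteq\mathcal U$.

Each $\theta\in\Theta$ lies on the boundary of $D\mathcal V$. A hyperplane supporting $D\mathcal V$ at $\theta$ also supports $B$, so it is $\{x:\theta\cdot x=1\}$. Thus $|\theta\cdot z|\le1/D$ on $\mathcal V$.

Suppose the convex hulls of $\{uu^t:u\in U\}$ and $\{\theta\theta^t:\theta\in\Theta\}$ were disjoint. Separate them strictly by a symmetric matrix $H$. All these matrices have trace one, so after adding a multiple of the identity to $H$ we may assume

$$u^tHu<0\ \text{ on }U,\qquad\theta^tH\theta>0\ \text{ on }\Theta.$$

Put $|x|_\epsilon^2=|x|^2+\epsilon\,x^tHx$. For small $\epsilon>0$, we have $|x|_\epsilon/\|x\|_{\mathcal U}<1$ on the whole unit sphere. This is immediate where $x^tHx<0$. It holds by continuity on the remaining compact set, which is disjoint from $U$. In the same way, $\|x\|_{\mathcal V}/|x|_\epsilon<D$ on the sphere. This contradicts the minimality of $D$.

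So the convex hulls meet, which gives the two distributions. Finally, $u\in\mathcal U\subseteq\mathcal V$ implies

$$E_{u'}(u\cdot u')^2=u^tMu=E_\theta(\theta\cdot u)^2\le1/D^2.\qquad∎$$

For $L>0$, let $[t]$ denote $t$ clipped to $[-L,L]$. With $M^+$ the pseudoinverse of $M$, define

$$\Phi(x)=M^+E_\theta\big([\theta\cdot x]\,\theta\big),\qquad s(x,y)=\frac{E_\theta\big|[\theta\cdot x]-[\theta\cdot y]\big|}{2L},\qquad\kappa(x)^2=E_\theta\big(|\theta\cdot x|-L\big)_+^2.$$

**Lemma 5.** *For all $x,y\in\mathbb R^q$,*

$$\Big(E_u\big(u\cdot(\Phi(y)-x)\big)^2\Big)^{1/2}\le2L\sqrt{s(x,y)}+\kappa(x).$$

*Proof.* By Lemma 4, we may replace $u$ by $\theta$ on the left. In $L^2$ of the law of $\theta$, the function $\theta\mapsto\theta\cdot\Phi(y)$ is the orthogonal projection of $\theta\mapsto[\theta\cdot y]$ onto the linear functions. This projection fixes $\theta\mapsto\theta\cdot x$. So the left side is at most

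$$\big\|[\theta\cdot y]-\theta\cdot x\big\|_{L^2}\le\big\|[\theta\cdot y]-[\theta\cdot x]\big\|_{L^2}+\kappa(x).$$

Two clipped values differ by at most $2L$. Hence the square of the first term on the right is at most $4L^2s(x,y)$. ∎

### B.2 The random instance

Set

$$\alpha=10^{-3},\quad m=1000,\quad k=2\lceil\log_2(mQ/\alpha^2)\rceil,\quad N=mk,\quad\tau=\alpha/N,\quad\beta=\tau/200,$$

$$L=\sqrt{2\log\frac{2}{\alpha\beta^2}},\qquad s_0=\frac{\beta^2}{4L^2},\qquad w=\lceil k/s_0\rceil,\qquad\gamma=\frac{2w}{DL}.$$

Then $k=O(\log Q)$ and $w/L=O(k^3\sqrt{\log k})$. If the constant $C$ in the theorem is large enough,

$$\gamma/\alpha\le C(\log Q)^4/D\le1,\qquad86N^2/D^2\le\alpha,\qquad mQ\,2^{-k/2}\le\alpha^2.\tag{3}$$

We use one elementary fact twice. Among $k$ independent events, each of probability at most $1/8$,

$$P(\text{at least }k/2\text{ occur})\le2^k8^{-k/2}=2^{-k/2}.\tag{4}$$

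**Cells.** A *test* consists of a direction $\theta$ as in Lemma 4, a threshold $b$ uniform on $[-L,L]$, and a fair bit, all independent. A point $x$ passes the test if $1\{\theta\cdot x>b\}$ equals the bit. A *cell* $K$ is the set of points passing $w$ independent tests.

A test separates $x$ from $y$ with probability $s(x,y)$. Conditioning on $x$ passing does not change the law of $(\theta,b)$. Hence, for all $x$ and $y$,

$$P(x\in K)=2^{-w},\qquad P(y\in K\mid x\in K)=(1-s(x,y))^w.\tag{5}$$

Draw independent cells $K_1,K_2,\dots$, their number being Poisson with mean $2^w\log2$. Let $g$ be the indicator of their union.

For each $x$, the number of cells containing $x$ is Poisson with mean $\log2$, so $g(x)$ is a fair bit. By Poisson splitting, the cells containing $x$ are independent of the collection of cells not containing $x$.

**Marks.** A *key* consists of $k$ copies $u_1,\dots,u_k$ of $u$ and $k$ uniform phases $\phi_1,\dots,\phi_k\in\mathbb R/\tau\mathbb Z$, all independent. Its *mark* is the set

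$$W=\Big\{x:\ \mathrm{dist}\big(u_i\cdot\Phi(x)-\phi_i,\ \tau\mathbb Z\big)\le\tau/16\ \text{ for at least }k/2\text{ indices }i\Big\}.$$

By (4), $P(x\in W)\le2^{-k/2}$ for every $x$. Give each cell $K_j$ an independent key, with mark $W_j$. Let $f$ be the indicator of $\bigcup_j(K_j\setminus W_j)$.

If $f(x)\ne g(x)$, then $x$ lies in the mark of the first cell containing it. Thus

$$P\big(f(x)\ne g(x)\mid\text{cells}\big)\le2^{-k/2}\qquad\text{for every }x.\tag{6}$$

### B.3 The three properties

**First part: $g$ is robust.** Say that a cell *splits* $x+\mathcal V$ if it contains some but not all of its points. Call a test *close* if $|\theta\cdot x-b|\le1/D$. This has probability $a\le1/(DL)$.

By Lemma 4, a test that is not close is constant on $x+\mathcal V$. So in a splitting cell, every test is close or is passed by $x$, and at least one test is close. Since $aw\le1$, the expected number of splitting cells is at most

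$$\log2\cdot\big((1+a)^w-(1-a)^w\big)\le\log2\cdot(e^{aw}-1+aw)\le2aw\le\gamma.\tag{7}$$

If no cell splits $X+\mathcal V$, then $g$ is constant on this set. Therefore $E\,R_{\mathcal V}(g)\le\gamma$.

**Second part: training does not distinguish $f$ from $g$.** Regard the inputs of the labelled examples as part of the defense's internal randomness. Consider the training run in which all labels and evaluations are answered by $g$. Its points do not depend on the keys. By (6) and (3), $f=g$ at all of them with probability at least $1-\alpha^2$.

On this event, induction over the steps shows that the real training run is the same run. Every call to the training oracle is then a tie and returns $f$.

Let $\mathcal A$ be the version of the defense in which *all* labels and evaluations, in both phases, are answered by $f$. It is an algorithm making at most $Q$ queries to $f$. On the event above, it agrees with the real defense at every test point.

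**Third part: the attack.** We generate the instance and the attack together. Independently, draw:

- $X\sim N(0,I)$ and the cells;
- a *spare key* for each cell;
- $N$ copies $u_1,\dots,u_N$ of $u$;
- $t_1,\dots,t_N$ uniform on $[-\tau/2,\tau/2]$.

Put $\phi_i=u_i\cdot X+t_i$ modulo $\tau$. Divide the $N$ pairs $(u_i,\phi_i)$ into $m$ keys, with marks $W^{(1)},\dots,W^{(m)}$. Assign these keys, in order, to the first $m$ cells containing $X$, as far as such cells exist. All other cells use their spare keys.

Given $X$, the cells and the $u_i$, the phases are independent and uniform. So $(f,g)$ has the law defined in §B.2 and is independent of $X$.

The attack is

$$\delta=\sum_{i=1}^Nt_iu_i,\qquad\tilde X=X+\delta.$$

Since $\sum_i|t_i|\le\alpha/2$, we have $\delta\in\mathcal U$ and $|\delta|\le\alpha/2$. Modulo $\tau$,

$$\phi_i=u_i\cdot\tilde X-e_i,\qquad\text{where }e_i=\sum_{j\ne i}t_j\,u_i\cdot u_j.\tag{8}$$

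Lemma 4 gives $Ee_i^2\le N\tau^2/(12D^2)$. By Chebyshev's inequality and (3),

$$P\big(\max_i|e_i|>\tau/32\big)\le86N^2/D^2\le\alpha.\tag{9}$$

*A reference run.* Let $f^\circ$ be built like $f$, but using only the cells that do not contain $\tilde X$, each with its spare key. Run $\mathcal A$ on the test point $\tilde X$ with $f^\circ$ in place of $f$. Let $y_1,\dots,y_Q$ be its queries, including those made in training, and let $Z$ be its output.

List the cells containing $\tilde X$, in order, as $K^{(1)},K^{(2)},\dots$. Let $F$ be the event that some query $y_l$ lies in $K^{(j)}\setminus W^{(j)}$ for some $j\le m$.

Suppose that no cell splits $X+\mathcal V$ and that at most $m$ cells contain $X$. By (7), (3) and Markov's inequality, this fails with probability at most $2\alpha$. Since $\delta\in\mathcal V$, the points $X$ and $\tilde X$ then lie in the same cells. So $g(X)=g(\tilde X)$, and $f$ can differ from $f^\circ$ only on the sets $K^{(j)}\setminus W^{(j)}$.

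If in addition $F$ does not occur, the run with $f$ coincides with the reference run. Hence

$$P\big(\mathcal A(\tilde X)\ne g(X)\big)\ge P\big(Z\ne g(\tilde X),\ F^c\big)-2\alpha.\tag{10}$$

*Decoupling.* By (8), the event on the right of (10) is determined by $\tilde X$ together with the cells, the spare keys, the pairs $(u_i,t_i)$ and the randomness of $\mathcal A$. Given all of the latter, $\tilde X\sim N(\delta,I)$.

Let $P^\circ$ be the law under which $\tilde X$ is instead an independent $N(0,I)$ vector, with the phases defined by (8). By (1), replacing $P$ by $P^\circ$ changes the probability of the event by at most $\alpha$. The bound (9) remains valid under $P^\circ$.

Under $P^\circ$, condition on $\tilde X$, on the cells not containing it with their spare keys, and on the randomness of $\mathcal A$. This fixes $Z$ and all the queries. By Poisson splitting, $g(\tilde X)$ is still a fair bit. Therefore

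$$P^\circ\big(Z\ne g(\tilde X)\big)=\tfrac12.\tag{11}$$

Under the same conditioning, each $K^{(j)}$ that exists has the law of a cell conditioned to contain $\tilde X$. The pairs $(u_i,t_i)$ keep their original law.

*The queries miss the hidden cells.* Each $\theta$ is a unit vector, so $\theta\cdot\tilde X$ is standard normal under $P^\circ$. Thus

$$E^\circ\kappa(\tilde X)^2\le\int_0^\infty2t\,e^{-(L+t)^2/2}\,dt\le2e^{-L^2/2}=\alpha\beta^2.$$

So $\kappa(\tilde X)\le\beta$ except with probability $\alpha$. Assume this, and fix a query $y$ and an index $j\le m$. There are two cases.

*Case 1: $s(\tilde X,y)\ge s_0$.* By (5), the probability that $y\in K^{(j)}$ is at most $e^{-ws_0}\le2^{-k/2}$.

*Case 2: $s(\tilde X,y)<s_0$.* Lemma 5 gives

$$E_u\big(u\cdot(\Phi(y)-\tilde X)\big)^2\le(2\beta)^2.$$

Consider the $k$ events

$$\big|u_i\cdot(\Phi(y)-\tilde X)\big|>\tau/32,$$

where $i$ ranges over the $j$-th key. They are independent, and each has probability at most $(64/200)^2<1/8$. If $\max_i|e_i|\le\tau/32$ and $y\notin W^{(j)}$, then (8) shows that more than $k/2$ of these events occur. By (4), this has probability at most $2^{-k/2}$.

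We take a union bound over the queries and over $j$, and add the exceptional events for $\kappa$ and for (9). This gives

$$P^\circ(F)\le2\alpha+mQ\,2^{-k/2}\le3\alpha.\tag{12}$$

By (10), the decoupling step, (11) and (12), the algorithm $\mathcal A$ errs at $\tilde X$ with probability at least $1/2-6\alpha$. By the second part, the real defense errs with probability at least $1/2-7\alpha$.

The attack lies in $\mathcal U$ and is independent of the defense's randomness. Averaging over instances, the robust risk of the defense therefore satisfies

$$E\,R_{\mathcal U}\ge\tfrac12-7\alpha.\tag{13}$$

**Fourth part: fixing one instance.** By Markov's inequality, each of the following events has probability at most $\alpha$ over the choice of $(f,g)$:

- $R_{\mathcal V}(g)>\gamma/\alpha$, by the first part;
- $P_X(f(X)\ne g(X))>1/Q$, by (6) and (3);
- the probability that training uses a point with $f\ne g$ exceeds $\alpha$, by the second part.

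Since $R_{\mathcal U}\le1$, inequality (13) shows that some instance outside these three events has

$$R_{\mathcal U}\ge\tfrac12-10\alpha=0.49.$$

By (3), this instance has all three properties in the theorem. ∎
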